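# Worst-case Settling Times of Random Nonlinear Systems under Scalar Stationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study how long a random nonlinear system can take to settle when it satisfies the finite-time Lyapunov inequalities of Sanjari and Tahmasebi. The noise is any scalar, centered, stationary Gaussian process with continuous paths, and the ratio of the Lyapunov gains exceeds its mean amplitude. We prove upper and lower bounds on the worst-case tail of the settling time whose exponents agree up to absolute constants. They depend on two quantities computed from the spectral measure, which need not have a density or any regularity. This determines, up to absolute constants, the gain margin needed for a finite worst-case mean. For slowly varying correlations that tend to zero, we find the exact exponent. In particular, one smooth ergodic Gaussian noise admits, at every gain ratio, a planar system whose settling time has no finite moment of positive order. The previously stated bound on the mean settling time therefore cannot be repaired by changing its constants.

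## I. INTRODUCTION

A finite-time Lyapunov function proves that trajectories reach the equilibrium, and it also bounds the time they need [1]. For Itô systems the corresponding criteria bound the expectation of that time [2–4]. When the disturbance is colored, a natural model is the random differential equation $\dot x=f+g\xi$, whose Lyapunov theory was developed in [5].

Sanjari and Tahmasebi [6] proposed a finite-time criterion for this model. It requires

$$V_xf\le -c_1r(V),\qquad |V_xg|\le c_2r(V),$$

together with $\sup_tE|\xi(t)|^2<K$ and a weak law of large numbers for $|\xi|^2$. Their Theorem 1 states that if $c_1>2c_2\sqrt K$, then the settling time satisfies

$$E\,T_0\le\frac1{c_1-2c_2\sqrt K}\int_0^{V(x_0)}\frac{du}{r(u)}. \tag{1}$$

Stationary Gaussian processes are among the intended disturbances [6, Remark 1].

The right side of (1) contains no information about the memory of the noise. In this paper we determine which information is needed when the noise is scalar, centered, stationary and Gaussian, with variance $\sigma^2$ and correlation function $R$. Assume that the margin $\varepsilon=c_1/(c_2\sigma)-\sqrt{2/\pi}$ is positive. Divide the frequency axis into bins of width $1/t$. Let $q(t)$ be the largest fraction of the noise power in one bin, and let $v(t)$ be the sum of the squared fractions. Theorem 1 shows that the supremum of $P\{T_0>t\}$ over the admissible systems decays with exponent

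$$\frac{\varepsilon^2}{v(t)+\min(1,\varepsilon)q(t)},$$

up to absolute constant factors. Consequently, some gain ratio gives a finite worst-case mean if and only if $q(t)=O(1/\log t)$.

Theorem 2 gives the exact exponent for slowly varying correlations. When $R(t)\sim\gamma/\log t$, the threshold for a finite $p$-th moment is

$$c_1=c_2\,E\big|\xi(0)+\sigma\sqrt{2p\gamma}\big|.$$

At each positive margin below this threshold, a single autonomous planar system has an infinite $p$-th moment.

The underlying probabilistic question is a first passage problem for $\int_0^t|\xi|$. Passage times and strong-law rates for dependent sums have been studied under finite-range dependence [7] and mixing conditions [8]. The large deviation principles for stationary Gaussian sequences in [9] assume a spectral density. Spectral estimates for the probability that a Gaussian process stays positive [10, 11] are governed by frequencies near zero. Here every frequency matters, because a system can rectify an oscillating input.

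The closest precedent for Theorem 2 is due to Muirhead and Severo [12]. They obtained exponents proportional to the reciprocal of the covariance in Gaussian percolation, including power laws under logarithmic decay. Our proof shares their use of a nearly constant shift and a decomposition of the process. The form of the upper bound in Theorem 1 is that of the Hanson–Wright inequality and its extension to functions with bounded second derivatives [13]. To our knowledge, neither the two-sided estimate for arbitrary spectral measures nor the resulting moment conditions have appeared before.

Section II reduces the worst case over systems to a scalar passage time and collects the estimates we need. Section III proves the two theorems and their corollaries. Section IV gives examples, including counterexamples to (1), and Section V concludes.

**Notation**: The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. The variable $Z$ is standard normal, $\Psi(x)=E|x+Z|$, and $m=\Psi(0)=\sqrt{2/\pi}$. On a time interval $J$, the space $L^2(J)$ and its norm $\|\cdot\|$ use the normalized measure $ds/|J|$. The operator and Hilbert–Schmidt norms of $\Gamma$ are $\|\Gamma\|$ and $\|\Gamma\|_{HS}$.

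## II. SYSTEM DESCRIPTION AND PROBLEM STATEMENT

Consider the system

$$\dot x=f(x,t)+g(x,t)\xi(t),\qquad x(0)=x_0\in\mathbb R^n\setminus\{0\}. \tag{2}$$

**Assumption 1**: The process $\xi(t)$, $t\in\mathbb R$, is real, centered, stationary and Gaussian, with continuous paths and variance $\sigma^2>0$.

Its correlation function is $R(t)=\int_{[0,\infty)}\cos(\omega t)\,\nu(d\omega)$ for a probability measure $\nu$.

**Assumption 2**: The functions $f,g$ are continuous and vanish at $x=0$. Solutions are unique in forward time for every continuous input.

**Assumption 3**: There are a positive definite, radially unbounded $C^1$ function $V$, constants $c_1,c_2>0$, and a continuous function $r:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that

$$V_xf\le-c_1r(V),\qquad |V_xg|\le c_2r(V). \tag{3}$$

The function $\theta(s)=\int_0^sdu/r(u)$ is finite and tends to infinity with $s$.

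The last condition excludes finite escape times. It holds for $r(u)=u^\alpha$, $0<\alpha<1$.

Replacing $(\xi,g,r)$ by $(\xi/\sigma,\sigma g,c_2\sigma r)$, we assume from now on that $\sigma=c_2=1$. The remaining parameters, expressed in the original units, are

$$a=\frac{c_1}{c_2\sigma},\qquad h=\frac{\theta(V(x_0))}{c_2\sigma}.$$

Throughout, $\varepsilon=a-m>0$ and $\varepsilon_1=\min(1,\varepsilon)$.

**Definition 1**: The settling time is $T_0=\inf\{T:x(t)=0\text{ for all }t\ge T\}$. The class $\mathcal S$ consists of all systems and initial states, in any dimension, that satisfy Assumptions 2 and 3 with the given $a$ and $h$. Set

$$\tau=\inf\Big\{t\ge0:\int_0^t(a-|\xi(s)|)\,ds\ge h\Big\}.$$

**Lemma 1**: Every member of $\mathcal S$ has $T_0\le\tau$. There are autonomous planar systems $\Sigma_M\in\mathcal S$, $M>1/h$, whose settling times converge to $\tau$ on every noise path as $M\to\infty$. Consequently, for all $t,p>0$,

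$$\sup_{\mathcal S}P\{T_0>t\}=P\{\tau>t\},\qquad \sup_{\mathcal S}E\,T_0^p=E\,\tau^p. \tag{4}$$

**Proof:** While $x\ne0$, (3) gives $\frac d{dt}\theta(V(x))\le-a+|\xi|$. The solution therefore cannot escape, and it reaches zero no later than $\tau$. It stays there by uniqueness.

For the converse we use an angle that tracks the sign of the input $w$. Let $\chi=\chi(\varrho)\in[0,1]$ be smooth, equal to zero near $\varrho=0$, and equal to one when $2\sqrt\varrho\ge1/M$. In polar coordinates, define $\Sigma_M$ by

$$\begin{aligned}\dot\varrho&=\sqrt\varrho\,(-a+\chi\,w\sin\varphi),\\ \dot\varphi&=\chi\,(M^2w\cos^2\varphi-M\sin\varphi\cos\varphi)+(1-\chi)w,\end{aligned} \tag{5}$$

with $\varrho(0)=h^2/4$ and $\varphi(0)=0$. The Cartesian fields $f,g$ are smooth away from the origin and tend to zero there. Also $g(x)\neq0$ for $x\ne0$. Near the origin $\dot\varrho=-a\sqrt\varrho$, so no solution can leave it, and Assumption 2 holds. Assumption 3 holds with $V=\varrho^2/2$ and $r(u)=(2u)^{3/4}$, for which $\theta(V)=2\sqrt\varrho$.

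Until $\theta(V)$ reaches $1/M$, we have $\varphi=\arctan(Mz)$, where

$$z(s)=M\int_0^se^{-M(s-u)}w(u)\,du.$$

Since $z\sin\varphi=Mz^2/\sqrt{1+M^2z^2}\ge|z|-1/M$,

$$\frac{d}{ds}\theta(V)=-a+w\sin\varphi\ge-a+|w|-2|w-z|-\frac1M .$$

Hence $T_0>t$ whenever

$$\max_{0\le s\le t}\int_0^s\Big(a-|w|+2|w-z|+\frac1M\Big)du<h-\frac1M. \tag{6}$$

For continuous $w$, $\int_0^t|w-z|\to0$ as $M\to\infty$. Thus, if $w=\xi$ and $t<\tau$, then (6) holds for all large $M$. This proves the convergence, and Fatou's lemma gives (4). ∎

**Definition 2**: For $t>0$ and integers $j\ge0$, let $I_j=[j/t,(j+1)/t)$ and $\nu_j=\nu(I_j)$. Define

$$q(t)=\max_j\nu_j,\qquad v(t)=\sum_j\nu_j^2,\qquad \Lambda(t)=\frac{\varepsilon^2}{v(t)+\varepsilon_1q(t)}.$$

We have $q^2\le v\le q\le1$. If $\ell\le t$, a bin of width $1/\ell$ meets at most $3t/\ell$ bins of width $1/t$, and each narrow bin meets at most two wide ones. With the Cauchy–Schwarz inequality, this gives

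$$\ell q(\ell)\le3tq(t),\qquad \ell v(\ell)\le6tv(t). \tag{7}$$

**Lemma 2**: Let $J$ have length $\ell$, and let $\nu'$ be the restriction of $\nu$ to a union of bins $I_j$ of width $1/\ell$. Let $\Gamma'$ be the covariance operator on $L^2(J)$ of a stationary process with spectral measure $\nu'$. Then

$$\|\Gamma'\|\le4\pi\max_j\nu'(I_j),\qquad \|\Gamma'\|_{HS}^2\le Cv(\ell).$$

**Proof:** The first bound follows Gallagher's proof of the large sieve [14]. Center $J$ at zero. For real $w\in L^2(J)$ put $\hat w(\omega)=\ell^{-1}\int_Jw(s)e^{i\omega s}ds$, so that $\langle\Gamma'w,w\rangle=\int|\hat w|^2d\nu'$. The fundamental theorem of calculus on each bin and Plancherel's identity give

$$\sum_j\sup_{I_j}|\hat w|^2\le\ell\int_{\mathbb R}|\hat w|^2+2\int_{\mathbb R}|\hat w|\,|\hat w'|\le4\pi\|w\|^2 .$$

For the second bound,

$$\|\Gamma'\|_{HS}^2\le\iint\Big|\frac1\ell\int_Je^{i(\omega-\omega')s}ds\Big|^2\nu'(d\omega)\nu'(d\omega')\le C\sum_{j,k}\frac{\nu_j\nu_k}{(1+|j-k|)^2}\le Cv(\ell).$$

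∎

We use three standard Gaussian facts. Let $X$ be a centered Gaussian element of a separable Hilbert space, with covariance $\Gamma$. If $G$ is $A$-Lipschitz, then for all real $\lambda$ [15],

$$Ee^{\lambda(G(X)-EG(X))}\le e^{\lambda^2A^2\|\Gamma\|/2}. \tag{8}$$

If $G$ is also $C^1$, the Maurey–Pisier inequality [16] gives

$$Ee^{\lambda(G(X)-EG(X))}\le E\exp\Big(\frac{\pi^2\lambda^2}8\|\Gamma^{1/2}\nabla G(X)\|^2\Big). \tag{9}$$

Both inequalities pass from finite dimensions to Hilbert spaces by projection.

The third fact is the Cameron–Martin formula. If a centered real variable $X$ is jointly Gaussian with $\xi$, then under $e^{X-EX^2/2}dP$ the process $\xi$ has the law that $\xi+\operatorname{Cov}(\xi(\cdot),X)$ has under $P$.

The next lemma improves the variance term in (8) from $q$ to $v$. We use the diffuse part of the spectrum to smooth the absolute value, and then apply concentration to the gradient, as in [13].

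**Lemma 3**: Let $J$ have length $\ell$, let $\eta\in L^2(J)$ be deterministic, and put $F=\ell^{-1}\int_J|\xi+\eta|$. With $q=q(\ell)$ and $v=v(\ell)$,

$$\log Ee^{\lambda(F-EF)}\le2\pi q\lambda^2\qquad(\lambda\in\mathbb R), \tag{10}$$

$$\log Ee^{\lambda(F-EF)}\le C\lambda^2(v+q\|\eta\|^2)\qquad(|\lambda|\le c/q), \tag{11}$$

$$E(F-EF)^4\le C\big(v+q\min(1,\|\eta\|^2)\big)^2. \tag{12}$$

**Proof:** The functional $F$ is 1-Lipschitz on $L^2(J)$, so (10) follows from (8) and Lemma 2.

For (11), write $\xi=\xi_1+\xi_2$ with independent stationary summands. The process $\xi_1$ carries the bins with $\nu_j>2v$, and $\xi_2$ carries the others. By Markov's inequality, the variance $\sigma_2^2$ of $\xi_2$ is at least $1/2$. By Lemma 2, the covariance operators satisfy $\|\Gamma_1\|\le4\pi q$ and $\|\Gamma_2\|\le8\pi v$.

Put $\psi(x)=E|x+\sigma_2Z|$. Then $\psi'$ is odd, $0\le\psi''\le2$, and

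$$G:=E[F\mid\xi_1]=\frac1\ell\int_J\psi(\xi_1+\eta).$$

Apply (8) conditionally on $\xi_1$, and then apply (9) to $G$. This gives

$$Ee^{\lambda(F-EF)}\le e^{4\pi v\lambda^2}Ee^{\pi^2\lambda^2N^2/8},\qquad N=\|\Gamma_1^{1/2}\psi'(\xi_1+\eta)\|. \tag{13}$$

Let $R_1$ be the covariance function of $\xi_1$. The variable $\psi'(\xi_1(s))$ has mean zero and second moment at most $4R_1(0)$. Its Hermite expansion therefore gives

$$|E\,\psi'(\xi_1(s))\psi'(\xi_1(u))|\le4|R_1(s-u)|.$$

It follows that $E\|\Gamma_1^{1/2}\psi'(\xi_1)\|^2\le4\|\Gamma_1\|_{HS}^2\le Cv$. Since $\psi'$ is 2-Lipschitz,

$$(EN)^2\le C(v+q\|\eta\|^2).$$

Moreover, $N$ is a $2\|\Gamma_1\|^{1/2}$-Lipschitz function of $\xi_1$. By (8), $P\{|N-EN|>s\}\le2e^{-cs^2/q^2}$. Integrating this tail and using $N^2\le2(EN)^2+2(N-EN)^2$, we obtain

$$Ee^{\pi^2\lambda^2N^2/8}\le\exp\big(C\lambda^2((EN)^2+q^2)\big),\qquad |\lambda|\le c/q.$$

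Since $q^2\le v$, (13) proves (11).

If $\|\eta\|\le1$, take $\lambda=\pm c(v+q\|\eta\|^2)^{-1/2}$ in (11). Otherwise take $\lambda=\pm q^{-1/2}$ in (10). In either case, $x^4\le24\cosh x$ yields (12). ∎

For the lower bounds, the system must stay away from zero over a whole time interval. We use a version of F. Riesz's rising sun argument that allows nonstationary processes.

**Lemma 4**: Let $t,t'>0$, and let $Y$ be a continuous process on $[-t',t]$ with bounded second moments. Put $S(s)=\int_{-t'}^sY$ and

$$\mathcal A_u=\{S(s)\ge S(u)\text{ for all }s\in[u,u+t]\},\qquad -t'\le u\le0.$$

Then

$$E\min_{[0,t]}S\le\int_{-t'}^0\big(EY(u)^2\,P(\mathcal A_u)\big)^{1/2}du. \tag{14}$$

If $Y$ is stationary on $\mathbb R$ and $EY(0)>0$, then $P(\mathcal A_0)\ge(EY(0))^2/EY(0)^2$ for every $t$.

**Proof:** The function $\underline S(u)=\min_{[u,t]}S$ is Lipschitz. It is locally constant on $\{S>\underline S\}$, and its derivative equals $Y$ almost everywhere on $\{S=\underline S\}$. Also $\underline S(-t')\le0$. For $u\le0$, the equality $S(u)=\underline S(u)$ implies $\mathcal A_u$. Therefore

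$$\underline S(0)\le\int_{-t'}^0|Y(u)|1_{\mathcal A_u}du.$$

Taking expectations and applying Cauchy–Schwarz gives (14). In the stationary case, the left side of (14) is at least $t'EY(0)-tE|Y(0)|$. Divide by $t'$ and let $t'\to\infty$. ∎

**Remark 1:** Applied to $Y=|\xi|-a$, Lemma 4 shows that $P\{\tau=\infty\}>0$ when $a<m$. This is why the margin is measured from $m$. ∎

## III. MAIN RESULTS

By (4), estimates for $\tau$ describe the best guarantees that the Lyapunov data $a,h$ can provide for a given noise.

**Theorem 1:** There are absolute constants $c,C>0$ such that, for every noise satisfying Assumption 1 and all $\varepsilon,h>0$,

$$c\,\varepsilon_1^4\,e^{-C\Lambda(t)}\le\sup_{\mathcal S}P\{T_0>t\}\le e^{-c\Lambda(t)}. \tag{15}$$

The lower bound holds for every $t>0$, and the upper bound holds for $t\ge2h/\varepsilon$.

**Proof:** Fix $t$ and write $q,v,\Lambda$ for their values at $t$. Step 1 proves the upper bound. For the lower bound, we add a signal with random phases to the noise, bound the cost of this change of measure, and show that it can prevent settling until time $t$.

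*Step 1. Upper bound.* Let $F=t^{-1}\int_0^t|\xi|$, so that $EF=m$. For $t\ge2h/\varepsilon$, the event $\tau>t$ implies $F-m>\varepsilon/2$.

If $\varepsilon\ge1$, (10) bounds its probability by $e^{-c\varepsilon^2/q}\le e^{-c\Lambda}$. If $\varepsilon<1$, apply (11) with $\eta=0$ and $\lambda=c'\varepsilon/(v+\varepsilon q)$. For a sufficiently small absolute constant $c'$, this value is admissible, and

$$P\{\tau>t\}\le e^{-\lambda\varepsilon/2+C\lambda^2v}\le e^{-c'\Lambda/4}.$$

*Step 2. Change of measure.* Let $B\ge1$ be an absolute constant, to be fixed in Step 3. Put

$$d=B(\varepsilon+\sqrt v),\qquad b=d+d^2.$$

There are weights $b_j\ge0$, supported on finitely many bins with $\nu_j>0$, such that

$$\sum_jb_j\nu_j=b,\qquad \sum_j\min(b_j,b_j^2)\le2\min\Big(\frac{b^2}v,\frac bq\Big). \tag{16}$$

Indeed, one choice puts the weight $b/q$ on a bin of mass $q$. Another takes $b_j=b\nu_j/v'$ on a finite set of bins with $v'=\sum\nu_j^2\ge v/2$. The better of these choices satisfies (16).

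We may realize the noise as $\xi(s)=\int\cos(\omega s)\,dW+\int\sin(\omega s)\,dW'$, where $W,W'$ are independent Gaussian white noises with control measure $\nu$. Let $\Theta_j$ be independent uniform angles, independent of $W,W'$. Summing over the chosen bins, define

$$X_\Theta=\sum_j\sqrt{b_j/\nu_j}\,\big(W(I_j)\cos\Theta_j+W'(I_j)\sin\Theta_j\big).$$

For fixed $\Theta$, its variance is $\sum b_j$, and its covariance with $\xi(s)$ is

$$\eta(s)=\sum_j\sqrt{b_j\nu_j}\,\operatorname{Re}\big(e^{-i\Theta_j}\phi_j(s)\big),\qquad \phi_j(s)=\frac1{\nu_j}\int_{I_j}e^{i\omega s}\nu(d\omega).$$

By the Cameron–Martin formula, $P\{\xi+\eta\in\mathcal E\}=E[D\,1_{\mathcal E}(\xi)]$ for every measurable set of paths $\mathcal E$, where

$$D=E_\Theta\exp\Big(X_\Theta-\frac12\sum_jb_j\Big).$$

We bound this mixture through its second moment, as in minimax testing [17]. Since $Ee^{s\cos\Theta_j}\le\min(e^s,e^{s^2})$ for $s\geq0$,

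$$ED^2=\prod_jEe^{b_j\cos\Theta_j}\le\exp\big(2\min(b^2/v,b/q)\big). \tag{17}$$

*Step 3. Drift and fluctuations of the modified noise.* For $|s|\le t$, the phases $\omega s$ with $\omega\in I_j$ lie in an arc of length at most one. Hence $\cos(1/2)\le|\phi_j(s)|\le1$. The summands of $\eta(s)$ are independent sinusoids with uniform phases, so

$$\tfrac38b\le E\eta(s)^2\le\tfrac12b,\qquad E\eta(s)^4\le3(E\eta(s)^2)^2. \tag{18}$$

The Paley–Zygmund inequality gives $P\{\eta(s)^2\ge3b/16\}\ge1/12$. The function $\Psi$ is even, and $\Psi'(x)=P\{|Z|\le x\}$ for $x\ge0$. Thus $\Psi(x)-m\ge c\min(x^2,|x|)$. Since $\min(b,\sqrt b)\ge d$, there is an absolute constant $\kappa_0>0$ such that

$$E|\xi(s)+\eta(s)|=E\Psi(\eta(s))\ge m+\kappa_0d,\qquad |s|\le t. \tag{19}$$

Let $Y=|\xi+\eta|-a$ and $S(s)=\int_{-t}^sY$. By (19), $ES(0)\ge t(\kappa_0d-\varepsilon)$. Since $\Psi\ge m$, for $0\le s\le t$ we have

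$$S(s)\ge S(0)-\varepsilon t+U(s),\qquad U(s)=\int_0^s\big(|\xi+\eta|-\Psi(\eta)\big). \tag{20}$$

Let $U_J$ be the increment of $U$ over an interval $J\subset[0,t]$ of length $\ell$. By (18) and Jensen's inequality, $E\|\eta\|_{L^2(J)}^4\le b^2$. Apply (12) conditionally on $\eta$, average over $\eta$, and use (7). This gives

$$EU_J^4\le C\ell^4\big(v(\ell)+q(\ell)\min(1,b)\big)^2\le C\ell^2t^2\big(v+q\min(1,b)\big)^2.$$

Let $\mathcal D_k$ be the partition of $[0,t]$ into $2^k$ equal intervals. By continuity, $\max_{[0,t]}|U|\le\sum_{k\ge0}\max_{J\in\mathcal D_k}|U_J|$. Consequently,

$$E\max_{[0,t]}|U|\le\sum_{k\ge0}\Big(\sum_{J\in\mathcal D_k}EU_J^4\Big)^{1/4}\le Ct\sqrt{v+q\min(1,b)}\sum_{k\ge0}2^{-k/4}.$$

We have $\varepsilon\le d/B$, $q\le\sqrt v\le d/B$ and $\min(1,b)\le2d$. Hence (20) yields

$$E\min_{[0,t]}S\ge td\Big(\kappa_0-\frac2B-\frac C{\sqrt B}\Big).$$

Neither $\kappa_0$ nor this $C$ depends on $B$. Fix $B$ so that the expression in parentheses is at least $\kappa_0/2$.

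*Step 4. Return to the original noise.* Apply Lemma 4 with $t'=t$. Its event $\mathcal A_u$ is $\{\xi+\eta\in\mathcal E_u\}$, where

$$\mathcal E_u=\Big\{w:\int_u^s(|w|-a)\ge0\text{ for all }s\in[u,u+t]\Big\}.$$

The original noise is stationary, so $P\{\xi\in\mathcal E_u\}=P\{\xi\in\mathcal E_0\}\le P\{\tau>t\}$. By Cauchy–Schwarz,

$$P(\mathcal A_u)\le\big(P\{\tau>t\}\,ED^2\big)^{1/2}.$$

Also $EY(u)^2\le C(1+d)^2$. Inequality (14) now gives

$$\kappa_0d/2\le C(1+d)\big(P\{\tau>t\}\,ED^2\big)^{1/4},$$

and therefore $P\{\tau>t\}\ge c\varepsilon_1^4/ED^2$.

It remains to bound the exponent in (17).

- If $\varepsilon\le\sqrt v$, then $b\le C\sqrt v$, so $b^2/v\le C$.
- If $\sqrt v<\varepsilon\le1$, then $b\le C\varepsilon$, so $\min(b^2/v,b/q)\le C\Lambda$.
- If $\varepsilon>1$, then $b\le C\varepsilon^2$ and $\Lambda\ge\varepsilon^2/(2q)$, so $b/q\le C\Lambda$.

In all cases $ED^2\le e^{C(1+\Lambda)}$. Together with (4), this proves (15). ∎

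Define

$$\gamma_1=\limsup_{t\to\infty}q(t)\log t,\qquad \gamma_2=\limsup_{t\to\infty}v(t)\log t\le\gamma_1.$$

Let $p_*$ be the supremum of the orders $p>0$ for which $\sup_{\mathcal S}ET_0^p<\infty$, with $p_*=0$ if there are none.

**Corollary 1:** Under Assumption 1, the following statements hold for all $\varepsilon,h>0$.

1) If $\gamma_1=0$, then $p_*=\infty$.

2) If $\gamma_1=\infty$, then $p_*=0$.

3) If $0<\gamma_1<\infty$, then

$$p_*\asymp\frac{\varepsilon^2}{\gamma_2+\varepsilon_1\gamma_1}. \tag{21}$$

In the last case put $\varepsilon_*=\sqrt{\gamma_2}+\min(\gamma_1,\sqrt{\gamma_1})$. The worst-case mean is finite for $\varepsilon\ge C\varepsilon_*$ and infinite for $\varepsilon\le c\varepsilon_*$.

**Proof:** By (4), Markov's inequality and integration of the tail,

$$p_*=\liminf_{t\to\infty}\frac{-\log P\{\tau>t\}}{\log t}.$$

The upper limit of $(v+\varepsilon_1q)\log t$ lies between $(\gamma_2+\varepsilon_1\gamma_1)/2$ and $\gamma_2+\varepsilon_1\gamma_1$. Theorem 1 therefore gives the three statements. The right side of (21) is comparable to

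$$\min\big\{\varepsilon^2/\gamma_2,\ \max(\varepsilon,\varepsilon^2)/\gamma_1\big\}.$$

Thus $p_*>1$ when $\varepsilon/\varepsilon_*$ exceeds a large absolute constant, and $p_*<1$ when it is below a small one. ∎

We next identify the constant in the exponent for slowly varying correlations. A positive measurable function $L$ is slowly varying if $L(st)/L(t)\to1$ as $t\to\infty$ for every $s>0$.

**Theorem 2:** Let Assumption 1 hold, let $\varepsilon,h>0$, and let $y>0$ be the unique solution of $\Psi(y)=a$. Let $L$ be slowly varying with $L(t)\to0$.

1) If $|R(t)|\le(1+o(1))L(t)$, then

$$\sup_{\mathcal S}P\{T_0>t\}\le\exp\Big(-\frac{y^2+o(1)}{2L(t)}\Big). \tag{22}$$

2) If $R(t)\sim L(t)$, then (22) holds with equality. Moreover, for each $y'>y$ there is an $M$, independent of $t$, such that $\Sigma_M$ satisfies

$$P\{T_0>t\}\ge\exp\Big(-\frac{y'^2+o(1)}{2L(t)}\Big). \tag{23}$$

**Proof:** We use two facts from [18]. The convergence $L(st)/L(t)\to1$ is uniform for $s$ in compact subsets of $(0,\infty)$. Also, $\int_{t_1}^tu^kL(u)\,du\sim t^{k+1}L(t)/(k+1)$ for $k\ge0$ and sufficiently large fixed $t_1$. Both facts apply to $L^2$ as well. Below, $L$ stands for $L(t)$.

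*Step 1. Upper bound.* The covariance operator of $\xi$ on $L^2([0,t])$ satisfies

$$\|\Gamma\|_{HS}^2=\frac2{t^2}\int_0^t(t-u)R(u)^2du\le(1+o(1))L^2.$$

Fix $\delta\in(0,1)$. For large $t$, all eigenvalues are at most $(1+\delta)L$, and at most $k=\lceil4/\delta^2\rceil$ of them exceed $\delta L$. Let $\xi_1$ be the projection of $\xi$ onto the eigenvectors with eigenvalues above $\delta L$, and put $\xi_2=\xi-\xi_1$. These processes are independent. The variable $\|\xi_1\|^2$ is stochastically dominated by $(1+\delta)LQ_k$, where $Q_k$ is chi-squared with $k$ degrees of freedom. The covariance operator of $\xi_2$ has norm at most $\delta L$.

On $[0,\infty)$, the function $\Psi'$ is concave and vanishes at zero. Hence $\Psi'(x)/x$ decreases, and $u\mapsto\Psi(\sqrt u)$ is concave. Since $E\xi_2(s)^2\le1$, the average $F=t^{-1}\int_0^t|\xi|$ satisfies

$$E[F\mid\xi_1]\le\frac1t\int_0^t\Psi(\xi_1(s))\,ds\le\Psi(\|\xi_1\|).$$

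Fix $y_1\in(0,y)$ and put $\beta=(a-\Psi(y_1))/2$. For large $t$, the event $\tau>t$ implies $F>\Psi(y_1)+\beta$. Applying (8) conditionally on $\xi_1$ gives

$$P\{\tau>t\}\le P\Big\{Q_k>\frac{y_1^2}{(1+\delta)L}\Big\}+\exp\Big(-\frac{\beta^2}{2\delta L}\Big).$$

For fixed $k$, $-\log P\{Q_k>x\}\sim x/2$. Let $t\to\infty$, then $\delta\downarrow0$, and finally $y_1\uparrow y$. This proves (22).

*Step 2. A nearly constant shift keeps one system away from zero.* Fix $y'>y$, and now put $\beta=\Psi(y')-a>0$. The stationary process

$$\bar z(s)=M\int_{-\infty}^se^{-M(s-u)}\xi(u)\,du$$

has variance at most one, and $E|\xi(0)-\bar z(0)|\to0$ as $M\to\infty$. Define

$$Y=|\xi+y'|-a-2|\xi-\bar z|-\beta/4.$$

For large $M$, this stationary process has mean at least $\beta/2$, and its second moment is bounded independently of $M$. By Lemma 4, there is $p_0>0$ such that, for all large $M$ and all $t$,

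$$P\Big\{\int_0^sY\ge0\text{ for all }s\in[0,t]\Big\}\ge2p_0. \tag{24}$$

Fix $M$ so large that, in addition, $1/M\le\beta/8$ and

$$P\{2(|\bar z(0)|+y')/M<h-1/M\}\ge1-p_0. \tag{25}$$

Let $\eta$ be a deterministic continuous function with $\kappa=\max_{[0,t]}|\eta-y'|\le\beta/40$. For the input $w=\xi+\eta$, the filter $z$ in Lemma 1 satisfies

$$|w-z|\le|\xi-\bar z|+e^{-Ms}(|\bar z(0)|+y')+2\kappa$$

at each time $s\in[0,t]$. Also $|w|\ge|\xi+y'|-\kappa$. The integrand in (6) is therefore at most $-Y(s)+2e^{-Ms}(|\bar z(0)|+y')$.

Let $\mathcal E$ be the set of inputs satisfying (6). By (24) and (25),

$$P\{\xi+\eta\in\mathcal E\}\ge p_0. \tag{26}$$

*Step 3. Cost of the shift.* Suppose $R(t)\sim L(t)$. Splitting the integral at a small fixed fraction of $t$ and using the two facts above gives

$$\int_0^t|R(u)-L(t)|\,du=o(tL(t)).$$

Take $X=y'(tL)^{-1}\int_0^t\xi$. Then

$$\eta(s)=\operatorname{Cov}(\xi(s),X)=\frac{y'}{tL}\Big(\int_0^sR+\int_0^{t-s}R\Big)$$

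satisfies $\max_{[0,t]}|\eta-y'|\to0$, and $\sigma_X^2:=EX^2\sim y'^2/L$. Thus (26) applies for large $t$.

Chebyshev's inequality gives $P\{X>\sigma_X\sqrt{2/p_0}\}\le p_0/2$. By the Cameron–Martin formula,

$$P\{\xi\in\mathcal E\}=E\big[1_{\mathcal E}(\xi+\eta)e^{-X-\sigma_X^2/2}\big]\ge\frac{p_0}2\exp\Big(-\frac{\sigma_X^2}2-\sigma_X\sqrt{2/p_0}\Big).$$

Since $\xi\in\mathcal E$ implies $T_0>t$ for $\Sigma_M$, this proves (23). Letting $y'\downarrow y$ gives equality in (22). ∎

**Corollary 2:** Let Assumption 1 hold, let $\varepsilon,h,p>0$, and let $0<\gamma<\infty$. If $\limsup_{t\to\infty}|R(t)|\log t\le\gamma$ and, in the original units,

$$c_1>c_2\,E\big|\xi(0)+\sigma\sqrt{2p\gamma}\big|, \tag{27}$$

then $\sup_{\mathcal S}ET_0^p<\infty$. If $R(t)\log t\to\gamma$ and the reverse strict inequality holds, then $ET_0^p=\infty$ for one of the systems $\Sigma_M$.

**Proof:** Take $L(t)=\gamma/\log t$. Condition (27) is equivalent to $y^2/(2\gamma)>p$, so the first claim follows by integrating (22). Under the reverse inequality, choose $y'>y$ with $y'^2/(2\gamma)<p$ and integrate (23). ∎

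**Remark 2:** If $\nu$ has no atoms, then $q(t)\to0$. The variance of $t^{-1}\int_0^t\xi^2$ is $2\|\Gamma\|_{HS}^2\le Cv(t)$, so the weak law assumed in [6] holds. Theorem 1 then confirms almost sure settling throughout $\mathcal S$.

The mean bound (1), however, fails for every such noise. The lower bound in (15) does not depend on $h$, whereas the right side of (1) tends to zero with $h$. The gap in [6] occurs when its estimate (13), which holds with high probability at a large deterministic time, is used inside an expectation at the random time $T_0$. ∎

## IV. ILLUSTRATIVE EXAMPLES

**Example 1 (smooth noise with infinite mean settling time):** For $\alpha,\gamma>0$, let

$$R(t)=\Big(1+\frac{\log(1+t^2)}{2\gamma}\Big)^{-\alpha}.$$

For $u>0$, $(1+t^2)^{-u}$ is the characteristic function of the difference of two independent gamma variables of shape $u$. Averaging over $u=U/(2\gamma)$, where $U$ is gamma of shape $\alpha$ and unit scale, gives $R$. Thus $R$ is a correlation function. It is smooth, slowly varying and tends to zero. The associated Gaussian process has smooth paths, is ergodic, and satisfies the noise assumptions of [6] for every $K>1$.

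Take $\alpha=1$, so that $R(t)\log t\to\gamma$. Theorem 2 gives

$$\sup_{\mathcal S}P\{T_0>t\}=t^{-y^2/(2\gamma)+o(1)}.$$

For instance, let $c_1=3$, $c_2=1$, $K=2$ and $\gamma=5$. Then $c_1>2c_2\sqrt K$, as required in [6]. But $3<\sqrt{10}<\Psi(\sqrt{10})$, so Corollary 2 gives a system (5) with $ET_0=\infty$.

Now take $\alpha=1/2$ and $\gamma=1$. For every $a>m$, however large, (23) gives a system (5) and a constant $A$ such that

$$P\{T_0>t\}\ge e^{-A\sqrt{\log t}}$$

for large $t$. This system settles almost surely, yet $ET_0^p=\infty$ for every $p>0$. It also satisfies (3) for every smaller positive value of $a$.

**Example 2 (a singular spectrum):** Put $t_k=2^{2^k}$, and let $\nu$ be the law of $\sum_{k\ge1}e_k/t_k$, where the $e_k$ are independent fair bits. Suppose $t_k\le t<t_{k+1}$ with $k\ge2$.

The first $k+1$ bits locate the frequency within an interval of length at most $2/t_{k+2}\le1/t$. Hence $\nu$ occupies at most $2^{k+2}$ bins. Frequencies that differ in one of their first $k-1$ bits are more than $1/t$ apart. Therefore

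$$2^{-k-2}\le v(t)\le q(t)\le2^{1-k}.$$

Thus $q(t)\asymp v(t)\asymp1/\log t$, and (21) gives $p_*\asymp\varepsilon^2$.

In Example 1 with $\alpha=1$, by contrast, $p_*=y^2/(2\gamma)\sim\sqrt{\pi/2}\,\varepsilon/\gamma$ as $\varepsilon\downarrow0$. The tail index is quadratic in a small margin for one noise and linear for the other. Both terms in the denominator of $\Lambda$ are therefore needed.

**Example 3 (spectral densities and spectral lines):** Suppose $\nu$ has a density $\Phi$ with $\int\Phi\log^+\Phi<\infty$. For $t>1$,

$$q(t)\le\frac1{\sqrt t}+\frac2{\log t}\int_{\{\Phi>\sqrt t\}}\Phi\log\Phi=o(1/\log t).$$

All worst-case moments are then finite whenever $c_1>c_2\sigma\sqrt{2/\pi}$. If $\Phi$ is bounded, as for stationary first-order filtered white noise, then $q(t)=O(1/t)$ and (15) gives an exponential tail bound.

If $\nu$ has an atom, then $\Lambda(t)$ is bounded, and $P\{\tau=\infty\}>0$ at every gain ratio. The Lyapunov data then provide no deadline that is met with arbitrarily high probability.

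## V. CONCLUSION

For scalar, centered, stationary Gaussian noise and a positive gain margin, the worst-case settling-time tail under (3) is governed by the binned spectrum through $\Lambda(t)$, up to absolute constants in the exponent. A finite worst-case mean is attainable at some gain ratio exactly when the largest bin has mass $O(1/\log t)$. For $R(t)\sim\gamma/\log t$, (27) gives the exact threshold for every moment, although the case of equality is not decided here.

For general spectra our lower bounds concern the supremum over systems. For slowly varying correlations, fixed planar systems come arbitrarily close to the worst-case exponent. Vector-valued noise is left for further work.
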